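\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Price of Non-Concave Probability Weighting:\\ Dimension-Free Global Optimization of Robust Rank-Dependent Models with Convex Lipschitz Losses}}
\author{Claude}
\date{Autonomous unpublished manuscript}

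\begin{document}
\maketitle

\begin{abstract}
We study the cost of globally minimizing a distributionally robust rank-dependent evaluation whose probability weighting function $h$ is not concave. The loss in each state is convex and $1$-Lipschitz on a convex subset of the Euclidean unit ball, and $h$ is continuous and locally a difference of convex functions. We attach to $h$ an explicit index $\Gamma$, a Gaussian-weighted total of its positive curvature, which is zero for concave $h$ and finite for Prelec's functions. If $\Gamma$ is finite, a restarted subgradient method with random jumps finds an $\epsilon$-optimal decision with constant probability in $O((1+\Gamma)^2\epsilon^{-2})\exp(9\Gamma^2/(2\epsilon^2))$ iterations. Each iteration evaluates the losses and their subgradients and computes an approximate worst-case probability vector. The bound holds for every ambiguity set, every number of states and every number of decision variables. Conversely, if $h$ is not concave, every method with black-box access to the losses needs $\exp(\Omega(\epsilon^{-2}))$ evaluations. This holds for the nominal problem and, when $h$ is strictly increasing, for every non-trivial ball of a strictly convex $\phi$-divergence. For convex $h$, and for a class of inverse $S$-shaped functions containing Prelec's, the exponent of the lower bound is also of order $\Gamma^2/\epsilon^2$, with a constant that depends only on the inflection point.
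\end{abstract}

\noindent\textit{OR/MS Classification}: Programming: Stochastic, nondifferentiable. Decision analysis: Risk.

\section{Introduction}
Decision-makers tend to overweight both the worst and the best outcomes of a risky choice. Rank-dependent utility \citep{Quiggin} and prospect theory \citep{TK} describe this by a probability weighting, or distortion, function $h$ that is first concave and then convex. When the probabilities are themselves uncertain, a natural criterion is the worst rank-dependent evaluation over an ambiguity set $\D$. This leads to the problem
\begin{equation}\label{P}\tag{P}
F^*\triangleq\min_{a\in\A}F(a),\qquad F(a)\triangleq\sup_{q\in\D}\rho_{h,q}(\ell(a)).
\end{equation}
Here $a\in\R^d$ is the decision, $\ell(a)\in\R^m$ lists the utility losses in the $m$ states, and $\rho_{h,q}$ is the rank-dependent evaluation defined in \eqref{rho}.

\citet{JLH} develop optimization methods for \eqref{P} when $\D$ is a $\phi$-divergence ball. For concave $h$ and convex losses the problem is convex. For inverse $S$-shaped $h$ it is not, and they propose a cutting-plane method that solves a non-convex master problem to global optimality in every iteration. They prove finite termination by a packing argument in $\R^m$. This leaves open how hard the empirically relevant case is. Must the cost of a global solution grow exponentially in $m$ or $d$? Does ambiguity add to it? Which feature of $h$ determines it?

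We answer these questions for convex Lipschitz losses. Let $\Phi$ be the standard normal distribution function, let $J(t)\triangleq\Phi'(\Phi^{-1}(t))$, and put
\begin{equation}\label{Gamma}
\Gamma(h)\triangleq\int_{(0,1)}J(t)\,h''_+(\mathrm{d}t),
\end{equation}
where $h''_+$ is the positive part of the second derivative of $h$. Under the normalization and regularity conditions of Section~\ref{sec:setup}, we obtain the following results.
\begin{itemize}
\item If $\Gamma=\Gamma(h)$ is finite, subgradient descent with random jumps and restarts solves \eqref{P} globally to accuracy $\epsilon$, for any ambiguity set (Theorem~\ref{thm:upper}). Up to a factor $O((1+\Gamma)^2)$, the iteration count is the classical bound for convex problems multiplied by $\exp(9\Gamma^2/(2\epsilon^2))$ in the Euclidean ball, and by $d^{9\Gamma^2/\epsilon^2}$ in the simplex. The only non-convex subproblem is the worst-case evaluation of a fixed decision, which has a polynomial-time additive approximation scheme for $\phi$-divergence balls (Proposition~\ref{prop:dp}).
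\item In the Euclidean case, $\exp(\Omega(\epsilon^{-2}))$ black-box evaluations are necessary for every non-concave $h$ (Theorem~\ref{thm:lower}). This holds for the nominal problem and, for strictly increasing $h$, for all strictly convex divergences and non-trivial radii. In the simplex, the nominal problem needs $d^{\Omega(\epsilon^{-2})}$ evaluations for large $d$ (Theorem~\ref{thm:simplex}).
\item For convex $h$, and for inverse $S$-shaped $h$ that is regular in the sense of Definition~\ref{def:regular}, the bounds also match in their dependence on $h$. In the Euclidean case the logarithm of the complexity is of order $\Gamma^2/\epsilon^2$ as $\epsilon\to0$, with constants that depend only on the inflection point (Corollary~\ref{cor:main}).
\item For finite $\Gamma$, an upper bound of the same type holds for non-concave utility functions that are non-decreasing and Lipschitz (Theorem~\ref{thm:utility}).
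\end{itemize}

\subsection{Related Literature}
Two routes restore convexity in special settings. \citet{CLM} and \citet{PWW} identify ambiguity sets for which $h$ can be replaced by its concave envelope; Proposition~1 of \citet{JLH} shows that this replacement is not valid in general on a finite state space. The quantile method of \citet{HZ} requires a tractable description of the attainable distributions. Local methods for non-convex models of this kind are studied by \citet{Leqi} and \citet{LSB}. Dimension-free complexity bounds for convex distributionally robust problems are given by \citet{Levy} and \citet{CH}.

The closest global guarantees come from learning theory. \citet{BDS} learn large-margin halfspaces in time polynomial in the dimension and exponential in, roughly, the inverse squared margin. \citet{DKM} improve the running time for constant-factor approximations and prove a nearly matching conditional lower bound. \citet{ZLWJ} use repeated random initialization to minimize averages of Lipschitz non-convex functions of linear forms, in time exponential in $\epsilon^{-2}\log(1/\epsilon)$. Bounds of the form $d^{O(\epsilon^{-2})}$ on the simplex are familiar from sparse approximation \citep{Barman}. These results rely on linear structure and do not treat a supremum over probability vectors. We are not aware of an earlier dimension-free global guarantee for \eqref{P} with non-concave $h$, or of one whose exponent is tied to the degree of non-concavity.

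Several ingredients of our proofs are borrowed. The separation of $h$ into a concave and a convex part follows Theorem~8 of \citet{JLH}; a related decomposition appears in \citet{LSB}. The one-step inequality is that of mirror descent \citep{NJLS}. Averaging an exponential potential over a Gaussian parameter is the method of mixtures \citep{Robbins}. Hiding the optimum in a random direction is a standard device in oracle complexity; see \citet{NY}. The main new step is to show that a jump along the subgradient of one state, drawn from the current worst-case distribution, compensates for the failure of the subgradient inequality.

Section~\ref{sec:setup} describes the model. Section~\ref{sec:index} introduces two indices of non-concavity. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:concl} concludes. All proofs are in the Electronic Companion.

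\section{Setup and Notation}\label{sec:setup}
\subsection{Rank-Dependent Evaluation}
Let $q$ be a probability vector on $m$ states and let $y\in\R^m$ be a vector of losses. Order the states so that $y_{(1)}\ge\dots\ge y_{(m)}$, and put $Q_j\triangleq q_{(1)}+\dots+q_{(j)}$ and $Q_0\triangleq0$. For any $h:[0,1]\to\R$ with $h(0)=0$, define
\begin{equation}\label{rho}
\rho_{h,q}(y)\triangleq\sum_{j=1}^m\big(h(Q_j)-h(Q_{j-1})\big)y_{(j)}.
\end{equation}
The value does not depend on how ties are broken, and it is linear in $h$. We call $w_{(j)}\triangleq h(Q_j)-h(Q_{j-1})$ the \emph{weights of $h$ at $(y,q)$}.

A \emph{distortion function} is a non-decreasing $h$ with $h(0)=0$ and $h(1)=1$. Its evaluation is non-decreasing and positively homogeneous in $y$, and adding a constant to all losses adds that constant to the evaluation. With $y_i=-u(f(a,x_i))$ for a utility function $u$ and a payoff $f$, \eqref{rho} is the evaluation of \citet{JLH}.

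\begin{definition}\label{def:regular}
A distortion function is \emph{inverse $S$-shaped} with inflection point $p^0\in(0,1)$ if it is concave on $[0,p^0]$ and convex on $[p^0,1]$. It is \emph{regular} if, in addition, it is differentiable on $(0,1)$ and $h'$ is convex on $(p^0,1)$.
\end{definition}

We use one classical fact \citep{Lovasz}. If $h$ is concave with $h(0)=0$, monotone or not, then $S\mapsto h(\sum_{i\in S}q_i)$ is submodular, and $\rho_{h,q}(y)$ is the maximum of the right-hand side of \eqref{rho} over all orderings of the states. Hence, for concave $h$ with weights $w$ at $(y,q)$, and all $z\in\R^m$,
\begin{equation}\label{lovasz}
\rho_{h,q}(y)+\ip{w}{z}\le\rho_{h,q}(y+z)\le\rho_{h,q}(y)+\rho_{h,q}(z).
\end{equation}

\subsection{Ambiguity Sets}
In the upper bounds, $\D$ is any non-empty set of probability vectors. The \emph{nominal problem} has $\D=\{p\}$, where all $p_i>0$. The \emph{$\phi$-divergence ball} \citep{BenTal} is
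\[
\D_\phi(p,r)\triangleq\Big\{q\ge0\ \Big|\ \sum_iq_i=1,\ \sum_ip_i\phi(q_i/p_i)\le r\Big\}.
\]
Here $\phi$ is finite and convex on $(0,\infty)$ with $\phi(1)=0$. We set $\phi(0)\triangleq\lim_{x\downarrow0}\phi(x)$ and $\phi'(\infty)\triangleq\lim_{x\to\infty}\phi(x)/x$. Either limit may be $+\infty$.

\subsection{Terminology and Assumptions}
Let $\A\subset\R^d$ be non-empty, compact and convex, and let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$. The next two assumptions hold throughout, except that Section~\ref{sec:utility} relaxes the first.

\begin{assumption}\label{as:loss}
Each $\ell_i$ is convex on $\A$. An \emph{oracle call} at $a\in\A$ returns, for every state $i$, the value $\ell_i(a)$ and a subgradient $g_i(a)$ with $\|g_i(a)\|_*\le1$.
\end{assumption}

\begin{assumption}\label{as:h}
The distortion function $h$ is continuous on $[0,1]$, and its distributional second derivative $h''$ is a locally finite signed measure on $(0,1)$.
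\end{assumption}

The losses are convex when $u$ is concave and non-decreasing and $f$ is concave in $a$, as in the newsvendor and portfolio examples of \citet{JLH}. If the subgradients are bounded by $G$, replace $\epsilon$ by $\epsilon/G$ in all results. Assumption~\ref{as:h} says that $h$ is locally a difference of convex functions on $(0,1)$, so it is locally Lipschitz there. It covers all continuous concave, convex, $S$-shaped and inverse $S$-shaped functions. A decision $a\in\A$ is \emph{$\epsilon$-optimal} if $F(a)\le F^*+\epsilon$.

\subsection{Further Notation}
We use the mirror descent setup of \citet[Section~2.3]{NJLS}. Let $\psi$ be a distance-generating function on $\A$ that is $1$-strongly convex for $\|\cdot\|$. Let $B$ be its Bregman divergence, $a_0$ its minimizer, and $D>0$ an upper bound on $\max_\A\psi-\min_\A\psi$. Put $\Prox_a(v)\triangleq\mathrm{argmin}_{b\in\A}\{\ip{v}{b}+B(b,a)\}$. For all $a^*\in\A$ we have $B(a^*,a_0)\le D$ and, by their Lemma~2.1,
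\begin{equation}\label{prox}
B(a^*,\Prox_a(v))\le B(a^*,a)+\ip{v}{a^*-a}+\tfrac12\|v\|_*^2.
\end{equation}
In the \emph{Euclidean case}, $\A$ lies in the Euclidean unit ball, $\psi=\frac12\|\cdot\|_2^2$ and $D=1/2$. Then $\Prox_a(v)$ is the projection of $a-v$ onto $\A$. In the \emph{simplex case}, $\A$ lies in the unit simplex of $\R^d$, the norm is $\|\cdot\|_1$, $\psi$ is the negative entropy and $D=\log d$. Throughout, $Z$ is a standard normal variable.

\section{Two Indices of Non-Concavity}\label{sec:index}
\subsection{The Value of Gaussian Noise}
The function $J$ in \eqref{Gamma} is concave and symmetric about $1/2$, and it vanishes at $0$ and $1$. Hence $J(t)\ge\sqrt{2/\pi}\min\{t,1-t\}$. The index $\Gamma$ governs our upper bounds. The lower bounds involve a second index.

\begin{definition}
For $0<\alpha<\beta<1$, let $\tilde h(x)\triangleq h(\alpha+(\beta-\alpha)x)-h(\alpha)$ for $x\in[0,1]$, and put
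\[
\gamma_{\alpha,\beta}\triangleq\int_\R\big(\tilde h(1)\Phi(z)-\tilde h(\Phi(z))\big)\dd z,\qquad
\gamma(h)\triangleq\sup_{0<\alpha<\beta<1}\gamma_{\alpha,\beta}.
\]
\end{definition}

Suppose that the outcomes occupying the ranks from $\alpha$ to $\beta$ are tied. Then $\gamma_{\alpha,\beta}$ is what the decision-maker would pay, per unit of standard deviation, to add a small fair Gaussian bet to them. It measures risk seeking of first order in the sense of \citet{SS}.

\begin{proposition}\label{prop:index}
We have $0\le\gamma(h)\le\Gamma(h)\le\infty$. Moreover:
\begin{enumerate}
\item[(i)] If $h$ is concave, then $\Gamma(h)=0$. Otherwise $\gamma(h)>0$.
\item[(ii)] If $h$ is convex, then $\gamma(h)=\Gamma(h)$.
\item[(iii)] If $h$ is regular inverse $S$-shaped, then $\gamma(h)\ge\frac14(1-p^0)\Gamma(h)$.
\end{enumerate}
\end{proposition}

\begin{example}\label{ex:prelec}
The function of \citet{Prelec}, in the form used by \citet{JLH}, is $h(t)=1-\exp(-L^\vartheta)$ with $L=-\log(1-t)$ and $0<\vartheta<1$. It is strictly increasing, and
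\[
\log h'(t)=\log\vartheta+(\vartheta-1)\log L+L-L^\vartheta.
\]
As a function of $L$, the right-hand side is convex, has its minimum at $L=1$ and has slope at most $1$. Since $L$ is convex and increasing in $t$, the function $h$ is regular inverse $S$-shaped with $p^0=1-1/e$. Furthermore, $J(t)=(1-t)\E[Z\mid Z>\Phi^{-1}(t)]\le e^{-L}\sqrt{2L}$, and $\mathrm{d}h'\le h'\dd L$. Therefore
\[
\Gamma(h)\le\int_1^\infty\sqrt{2L}\,\vartheta L^{\vartheta-1}e^{-L^\vartheta}\dd L<\infty,
\]
although $h$ is not H\"older continuous at $1$.
\end{example}

\subsection{A Corrected Subgradient Inequality}
Suppose that $\Gamma=\Gamma(h)<\infty$. Define
\[
k_t(x)\triangleq\min\{x,t\}-xt,\qquad h_2\triangleq\int_{(0,1)}k_t\,h''_+(\mathrm{d}t),\qquad h_1\triangleq h+h_2.
\]
We have $0\le k_t\le\min\{t,1-t\}\le\sqrt{\pi/2}\,J(t)$. Thus $h_2$ is continuous and concave, vanishes at $0$ and $1$, and is at most $\sqrt{\pi/2}\,\Gamma$. Since $h_2''=-h''_+$, the function $h_1$ is also concave. Its total variation is at most $1+2\max h_2$, so its weights satisfy
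\begin{equation}\label{wbound}
\|w\|_1\le1+3\Gamma.
\end{equation}
For a regular inverse $S$-shaped function, $h_1$ is explicit. Continue $h$ beyond $p^0$ along its tangent, and add the multiple of $x$ that makes the value at $1$ equal to $1$.

For $s>0$ and $z\in\R^m$, write $M_{q,s}(z)\triangleq\sum_iq_i\exp(z_i^2/(4s^2))$.

\begin{lemma}\label{lem:key}
Let $\Gamma<\infty$, and let $w$ be the weights of $h_1$ at $(y,q)$. For all $z\in\R^m$ and $s>0$,
\[
\rho_{h,q}(y+z)\ge\rho_{h,q}(y)+\ip{w}{z}-2\Gamma s\,M_{q,s}(z).
\]
\end{lemma}

For concave $h$ this is the ordinary subgradient inequality. The form of the correction is chosen to match the Gaussian identity
\begin{equation}\label{gauss}
\E\exp(-xZ-Z^2/2)=2^{-1/2}\exp(x^2/4),\qquad x\in\R.
\end{equation}

\section{Solving the Robust Problem: Descent with Random Jumps}\label{sec:alg}
\subsection{The Algorithm and Its Convergence}
Like the cutting-plane method of \citet{JLH}, Algorithm~\ref{alg} computes a worst-case probability vector for the current decision. In place of a master problem, it then takes a single proximal step. When $\Gamma=0$ we read $\epsilon/(3\Gamma)$ as $\infty$, and each run is ordinary mirror descent.

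\begin{algorithm}[ht]
\caption{\textbf{Subgradient Descent with Random Jumps}}\label{alg}
\begin{algorithmic}[1]
\State Given $\epsilon>0$ and $\delta\in(0,1)$, set
\begin{gather*}
s=\min\Big\{\sqrt D,\frac{\epsilon}{3\Gamma}\Big\},\qquad \tau=\frac{\epsilon}{40},\qquad \eta=\frac{\tau}{(1+3\Gamma)^2},\\
\theta=\frac{2\sqrt2\,\Gamma\eta}{s},\qquad c=\frac{\eta\tau}{2(1+\theta)s^2},\qquad H=\frac{D}{s^2}.
\end{gather*}
\State Perform $\lceil2e^H\log(1/\delta)\rceil$ independent runs. Each starts at $a_0$ and repeats steps~\ref{st:eval}--\ref{st:jump} for $t=0,\dots,n-1$, where $n=\lceil(1+1/c)(1+H)\rceil$.
\State\label{st:eval} Call the oracle at $a_t$. Find $q\in\D$ with $v_t\triangleq\rho_{h,q}(\ell(a_t))\ge F(a_t)-\tau$. Compute the weights $w$ of $h_1$ at $(\ell(a_t),q)$.
\State With probability $1/(1+\theta)$, \emph{descend}: $a_{t+1}=\Prox_{a_t}\big(\eta\sum_iw_ig_i(a_t)\big)$.
\State\label{st:jump} Otherwise \emph{jump}: draw a state $i$ from $q$ and an independent standard normal $Z$, and set $a_{t+1}=\Prox_{a_t}(sZg_i(a_t))$.
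\State Return the iterate $\hat a$ with the smallest value $v_t$ over all runs.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\Gamma=\Gamma(h)<\infty$ and let $\D$ be any ambiguity set. With probability at least $1-\delta$, Algorithm~\ref{alg} returns an $\epsilon$-optimal solution of \eqref{P}. For an absolute constant $C$, its total number of iterations is at most
\[
C\Big(1+\frac{(1+\Gamma)^2D}{\epsilon^2}\Big)\exp\Big(\frac{9\Gamma^2D}{\epsilon^2}\Big)\log\frac2\delta.
\]
\end{theorem}

The proof follows the potential $\exp(-B(a^*,a_t)/s^2)$, where $a^*$ is a global minimizer. Put $z_i=\ip{g_i(a_t)}{a^*-a_t}$. By Lemma~\ref{lem:key}, a descent step raises the potential in proportion to the optimality gap, less a multiple of $M_{q,s}(z)$. By \eqref{gauss}, a jump multiplies the potential by at least $M_{q,s}(z)/\sqrt2$ on average. The jump probability is chosen so that these two terms cancel. The algorithm therefore never needs to know whether the current subgradient is misleading.

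The number of states does not enter because $M_{q,s}$ is an average. The ambiguity set does not enter because $F(a^*)\ge\rho_{h,q}(\ell(a^*))$ for whichever $q\in\D$ is current.

\subsection{Computing Worst-Case Probabilities}
For non-concave $h$, step~\ref{st:eval} is a non-convex problem, which \citet{JLH} pass to a global solver. For the additive accuracy needed here, dynamic programming suffices.

\begin{proposition}\label{prop:dp}
Let $\D=\D_\phi(p,r)$, let $y\in\R^m$ have range $\Delta\triangleq\max_iy_i-\min_iy_i$, and let $\tau>0$. One can find $q\in\D$ with $\rho_{h,q}(y)\ge\sup_{q'\in\D}\rho_{h,q'}(y)-\tau$ by a number of arithmetic operations, comparisons and evaluations of $\phi$, $h$ and a right inverse of $h$ that is polynomial in $m$ and $\Delta/\tau$.
\end{proposition}

\subsection{Non-Concave Utility Functions}\label{sec:utility}
Now let $\ell_i(a)=U(f_i(a))$. Here the functions $f_i(a)\triangleq-f(a,x_i)$ satisfy Assumption~\ref{as:loss}, and $U(x)\triangleq-u(-x)$ is known, non-decreasing and $1$-Lipschitz on $\R$. After scaling, this covers Lipschitz $S$-shaped utilities. A variant of Algorithm~\ref{alg} that only jumps gives the following.

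\begin{theorem}\label{thm:utility}
In this setting, let $\Gamma=\Gamma(h)<\infty$ and let $\D$ be any ambiguity set. An $\epsilon$-optimal solution of \eqref{P} can be found with probability at least $1-\delta$ in at most
\[
C\exp\big(10(1+5\Gamma)^2D/\epsilon^2\big)\log(2/\delta)
\]
iterations, for an absolute constant $C$. Each uses one oracle call, one worst-case computation with accuracy $\epsilon/3$ and one proximal step.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}
Fix $h$, and either the nominal problem or a pair $(\phi,r)$. A \emph{black-box method} knows these data, as well as $m$, $p$ and $\A$. It learns about the losses only through oracle calls, and then returns a point of $\A$. It may randomize, and its other computations are unrestricted. The subgradients returned by the oracle are part of the instance.

Let $N(\epsilon)$ be the smallest number of calls with which some black-box method returns an $\epsilon$-optimal decision with probability at least $2/3$ on every instance of the Euclidean case. The instances range over all $m$, $d$, $p$, $\A$ and losses satisfying Assumption~\ref{as:loss}.

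\begin{assumption}\label{as:lower}
Either the problem is nominal, or $h$ is strictly increasing, $\phi$ is strictly convex and $0<r<\phi(0)+\phi'(\infty)$.
\end{assumption}

The upper limit on $r$ excludes only radii for which the ball is always the whole simplex. The assumption covers the Kullback--Leibler, Burg, Hellinger and both $\chi^2$ divergences.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:lower},
\[
\liminf_{\epsilon\downarrow0}\epsilon^2\log N(\epsilon)\ge\frac{\gamma(h)^2}{32}.
\]
\end{theorem}

In the hard instances, every direction in decision space offers a fair and nearly Gaussian bet. A convex fee charges the decision-maker what the bet is worth to her, except near one hidden direction, where the fee is lower. The number of variables and the number of states are polynomial in $1/\epsilon$.

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Proposition~\ref{prop:index} give our main conclusion.

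\begin{corollary}\label{cor:main}
Let Assumption~\ref{as:lower} hold and let $\Gamma(h)<\infty$. If $h$ is concave, then $N(\epsilon)=O(\epsilon^{-2})$. If $h$ is not concave, then $N(\epsilon)=\exp(\Theta(\epsilon^{-2}))$ as $\epsilon\downarrow0$. If $h$ is regular inverse $S$-shaped, then
\[
\frac{(1-p^0)^2}{512}\,\Gamma(h)^2\le\liminf_{\epsilon\downarrow0}\epsilon^2\log N(\epsilon)\le\limsup_{\epsilon\downarrow0}\epsilon^2\log N(\epsilon)\le\frac92\,\Gamma(h)^2.
\]
If $h$ is convex, the same holds with $\Gamma(h)^2/32$ on the left.
\end{corollary}

By Example~\ref{ex:prelec}, the corollary applies to all Prelec functions, with absolute constants. Neither bound involves $\phi$ or $r$. Within these constants, ambiguity makes the problem neither harder nor easier.

\begin{remark}\label{rem:tv}
The variation distance $\phi(x)=|x-1|$ is not strictly convex. For $0<r<2$, the bound of Theorem~\ref{thm:lower} holds for it with the supremum in $\gamma(h)$ restricted to $\alpha>r/2$.
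\end{remark}

Finally, let $N_d(\epsilon)$ be the analogue of $N(\epsilon)$ for the simplex case in dimension $d$. This is the geometry of long-only portfolios with bounded returns. Theorem~\ref{thm:upper} gives $\limsup_{d\to\infty}\log N_d(\epsilon)/\log d\le9\Gamma^2/\epsilon^2$. For non-concave $h$, the degree of this polynomial has the right order in $\epsilon$.

\begin{theorem}\label{thm:simplex}
For the nominal problem,
\[
\liminf_{\epsilon\downarrow0}\ \epsilon^2\liminf_{d\to\infty}\frac{\log N_d(\epsilon)}{\log d}\ge\frac{\gamma(h)^2}{128}.
\]
\end{theorem}

\section{Concluding Remarks}\label{sec:concl}
With convex Lipschitz losses in the Euclidean ball and $\Gamma(h)<\infty$, robust rank-dependent models can be optimized globally in a number of iterations that depends on neither the states nor the decision variables. The exponential cost of non-concave weighting lies in the accuracy. For convex and regular inverse $S$-shaped functions, its exponent is set by what the decision-maker would pay for Gaussian noise.

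The accuracy in our results is additive and relative to the Lipschitz constant and the size of $\A$, which in an application may grow with $d$. The lower bounds concern black-box losses and do not restrict methods that exploit an explicit formula. We have not optimized the constants or tested the algorithm numerically. It remains open whether $\epsilon^2\log N(\epsilon)$ converges, and which index gives its order for those $h$ for which $\gamma(h)$ is much smaller than $\Gamma(h)$.

\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}
\section*{Electronic Companion}

\section{Proofs for Section~\ref{sec:index}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:index}}]
Fix $0<\alpha<\beta<1$. The measure $\tilde h''$ is finite, and
\[
x\tilde h(1)-\tilde h(x)=\int_{(0,1)}k_t(x)\,\tilde h''(\mathrm{d}t),
\]
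because both sides vanish at $0$ and $1$ and have the same second derivative. With $\zeta=\Phi^{-1}(t)$,
\[
\int_\R k_t(\Phi(z))\dd z=(1-t)\big(\Phi'(\zeta)+\zeta t\big)+t\big(\Phi'(\zeta)-\zeta(1-t)\big)=J(t).
\]
Fubini's theorem gives
\begin{equation}\label{gammaformula}
\gamma_{\alpha,\beta}=\int_{(\alpha,\beta)}(\beta-\alpha)\,J\Big(\frac{t-\alpha}{\beta-\alpha}\Big)\,h''(\mathrm{d}t).
\end{equation}
Letting $\beta\downarrow\alpha$ shows that $\gamma(h)\ge0$. The point $t$ is the convex combination of $(t-\alpha)/(\beta-\alpha)$, $1$ and $0$ with coefficients $\beta-\alpha$, $\alpha$ and $1-\beta$. By concavity of $J$, the integrand in \eqref{gammaformula} is at most $J(t)$. Hence $\gamma(h)\le\Gamma(h)$.

(i) If $h$ is concave, then $h''_+=0$. Otherwise, by continuity, $h$ lies strictly below one of its chords with endpoints in $(0,1)$ at some point. Let $(\alpha,\beta)$ be a connected component of the set where it does. Then $\tilde h(x)<x\tilde h(1)$ on $(0,1)$, so $\gamma_{\alpha,\beta}>0$.

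(ii) Let $\alpha\downarrow0$ and $\beta\uparrow1$ in \eqref{gammaformula}, and apply Fatou's lemma.

(iii) Put $\lambda=1-p^0$. The measure $h''_+$ has no mass on $(0,p^0]$. On $(p^0,1)$ it has a non-decreasing density, whose value at $1-x$ we denote by $\mu(x)$. Take $\alpha=p^0$ and $\beta\uparrow1$. Fatou's lemma, the symmetry of $J$ and its monotonicity on $[0,1/2]$ give
\[
\gamma(h)\ge\int_0^\lambda\lambda J(x/\lambda)\mu(x)\dd x\ge\lambda\int_0^{\lambda/2}J(x)\mu(x)\dd x.
\]
Since $J(2x)\le2J(x)$ and $\mu(2x)\le\mu(x)$,
\[
\Gamma(h)=2\int_0^{\lambda/2}J(2x)\mu(2x)\dd x\le4\int_0^{\lambda/2}J(x)\mu(x)\dd x.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:key}}]
Apply the left inequality of \eqref{lovasz} to $h_1$ and the right one to $h_2$. Since $h=h_1-h_2$,
\[
\rho_{h,q}(y+z)\ge\rho_{h,q}(y)+\ip{w}{z}-\rho_{h_2,q}(z).
\]
By linearity in the distortion, it suffices to show that $\rho_{k_t,q}(z)\le2sJ(t)M_{q,s}(z)$ for each $t\in(0,1)$.

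The weights of $\min\{\cdot,t\}$ at $(z,q)$ have the form $q_ib_i$, with $b_i\in[0,1]$ and $\sum_iq_ib_i=t$. Put
\[
z^1=\frac1t\sum_iq_ib_iz_i,\qquad z^0=\frac1{1-t}\sum_iq_i(1-b_i)z_i,\qquad x_1=\frac{|z^1|}{2s},\qquad x_0=\frac{|z^0|}{2s}.
\]
Then $\rho_{k_t,q}(z)=t(1-t)(z^1-z^0)\le2s\,t(1-t)(x_1+x_0)$. Jensen's inequality gives $M_{q,s}(z)\ge te^{x_1^2}+(1-t)e^{x_0^2}$. It remains to prove
\[
t(1-t)(x_1+x_0)\le J(t)\big(te^{x_1^2}+(1-t)e^{x_0^2}\big).
\]
By symmetry we may assume $t\le1/2$. Put $\lambda=J(t)/t$. After division by $t(1-t)$, it is enough to show
\begin{equation}\label{scalar}
x_1+x_0\le\lambda te^{x_1^2}+\lambda e^{x_0^2}.
\end{equation}
Let $\zeta=-\Phi^{-1}(t)\ge0$. Then $\lambda=\E[Z\mid Z>\zeta]\ge\max\{\zeta,\sqrt{2/\pi}\}$ and $\lambda t=e^{-\zeta^2/2}/\sqrt{2\pi}$. Hence
\[
\log(2\lambda^2t)\ge\log(2/\pi)-\lambda^2/2\ge-1/2-\lambda^2/2.
\]
Using $e^v\ge1+v$ and then completing squares, we obtain
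\begin{align*}
\lambda te^{x_1^2}&=\frac{1}{2\lambda}e^{x_1^2+\log(2\lambda^2t)}\ge\frac{x_1^2}{2\lambda}+\frac1{4\lambda}-\frac\lambda4\ge x_1+\frac1{4\lambda}-\frac{3\lambda}4,\\
\lambda e^{x_0^2}&\ge\lambda+\lambda x_0^2\ge x_0-\frac1{4\lambda}+\lambda.
\end{align*}
Adding the two lines gives \eqref{scalar}.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}

\begin{lemma}\label{lem:hit}
Let $(\Psi_t)_{t\ge0}$ be a process with values in $[0,1]$, adapted to $(\mathcal F_t)$, with $\Psi_0\ge e^{-H}$. Let $S$ be a stopping time and $c>0$. Suppose that $\E[\Psi_{t+1}\mid\mathcal F_t]\ge(1+c)\Psi_t$ on $\{t<S\}$. Then $\PP(S<n)\ge e^{-H}/2$ for every integer $n\ge(1+1/c)(1+H)$.
\end{lemma}

\begin{proof}
The process $(1+c)^{-(t\wedge S)}\Psi_{t\wedge S}$ is a submartingale. Hence $e^{-H}\le\PP(S<n)+(1+c)^{-n}$. Since $\log(1+c)\ge c/(1+c)$, the last term is at most $e^{-H-1}$.
\end{proof}

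\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
The function $F$ is Lipschitz, so it has a minimizer $a^*$. Consider one run, and let $\mathcal F_t$ contain everything up to and including step~\ref{st:eval} of iteration $t$. Put $\Psi_t=\exp(-B(a^*,a_t)/s^2)$, so that $\Psi_t\le1$ and $\Psi_0\ge e^{-H}$.

At iteration $t$, let $z_i=\ip{g_i(a_t)}{a^*-a_t}$ and $M=M_{q,s}(z)$. Convexity gives $\ell(a^*)\ge\ell(a_t)+z$. Since $q\in\D$ and $\rho_{h,q}$ is non-decreasing, Lemma~\ref{lem:key} yields
\begin{equation}\label{gap}
F^*\ge\rho_{h,q}(\ell(a_t)+z)\ge v_t+\ip{w}{z}-2\Gamma sM.
\end{equation}
For a descent step, \eqref{prox}, \eqref{wbound}, the choice of $\eta$ and \eqref{gap} give
\[
\frac{\Psi_{t+1}}{\Psi_t}\ge\exp\Big(\frac{\eta}{s^2}\Big(-\ip{w}{z}-\frac\tau2\Big)\Big)\ge1+\frac{\eta}{s^2}\Big(v_t-F^*-2\Gamma sM-\frac\tau2\Big).
\]
For a jump, \eqref{prox} gives $\Psi_{t+1}/\Psi_t\ge\exp(-Zz_i/s-Z^2/2)$. By \eqref{gauss}, the mean of this bound over $i$ and $Z$ is $M/\sqrt2$. Therefore
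\begin{align*}
\frac{\E[\Psi_{t+1}\mid\mathcal F_t]}{\Psi_t}
&\ge1+\frac1{1+\theta}\Big[\frac{\eta}{s^2}\Big(v_t-F^*-2\Gamma sM-\frac\tau2\Big)+\theta\Big(\frac M{\sqrt2}-1\Big)\Big]\\
&=1+\frac{\eta}{(1+\theta)s^2}\Big(v_t-F^*-2\sqrt2\,\Gamma s-\frac\tau2\Big),
\end{align*}
where we used $\theta=2\sqrt2\,\Gamma\eta/s$.

Let $S$ be the first $t$ with $v_t\le F^*+2\sqrt2\,\Gamma s+\tau$. Before $S$, the last expression is at least $1+c$. By Lemma~\ref{lem:hit}, each run has $S<n$ with probability at least $e^{-H}/2$. All runs fail with probability at most $\delta$. If some run succeeds, then
\[
F(\hat a)\le F^*+2\sqrt2\,\Gamma s+2\tau\le F^*+\Big(\frac{2\sqrt2}3+\frac1{20}\Big)\epsilon\le F^*+\epsilon.
\]

It remains to count iterations. We have $H=\max\{1,9\Gamma^2D/\epsilon^2\}$ and
\[
\frac1c=\frac{2(1+3\Gamma)^2s^2}{\tau^2}+\frac{4\sqrt2\,\Gamma s}{\tau}.
\]
The second term is bounded by an absolute constant, and $1+H\le2D/s^2$. Hence $n=O(1+(1+\Gamma)^2D/\epsilon^2)$. The number of runs is $O(\exp(9\Gamma^2D/\epsilon^2)\log(2/\delta))$.
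\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:dp}}]
We may assume $\Delta>0$ and $y_1\ge\dots\ge y_m$, so that
\begin{equation}\label{abel}
\rho_{h,q}(y)=y_m+\sum_{j<m}(y_j-y_{j+1})h(Q_j).
\end{equation}
Let $K=\lceil2\Delta/\tau\rceil$. Let the grid $\mathcal G$ consist of $0$, $1$ and, for each integer $0<l<K$, one point at which $h$ equals $l/K$. The ball is compact, so a worst-case vector exists. Round each of its partial sums down to a point $R_j\in\mathcal G$. By \eqref{abel}, every $q\in\D$ with $Q_j\ge R_j$ for all $j$ is within $\Delta/K\le\tau/2$ of the supremum.

Among these vectors, choose one that minimizes $\sum_iq_i^2/p_i$. Suppose that $Q_j>R_j$ and $q_j/p_j\ne q_{j+1}/p_{j+1}$ for some $j<m$. Move a little mass between states $j$ and $j+1$ so that the two ratios come closer. This changes no other partial sum, does not increase the divergence because $\phi$ is convex, and strictly decreases $\sum_iq_i^2/p_i$. This is a contradiction. Hence $q$ is proportional to $p$ between any two consecutive indices $j\in\{0,\dots,m\}$ with $Q_j\in\mathcal G$.

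Such vectors are described by paths from $(0,0)$ to $(m,1)$ in the following acyclic graph. The nodes are the pairs $(j,x)$ with $0\le j\le m$ and $x\in\mathcal G$. An arc from $(j,x)$ to $(j',x')$, with $j<j'$ and $x\le x'$, spreads mass $x'-x$ over the states $j+1,\dots,j'$ in proportion to $p$. The divergence and the sum in \eqref{abel} are both additive along a path.

We finish with the usual rounding scheme for constrained paths \citep{Hassin}. Round the contribution of each arc to \eqref{abel} down to a multiple of $\tau/(2m)$. A path loses at most $\tau/2$, and at most $1+2m\Delta/\tau$ rounded totals occur. Dynamic programming finds the least divergence for each node and each rounded total. Return the path to $(m,1)$ with the largest rounded total among those with divergence at most $r$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:utility}}]
In Algorithm~\ref{alg}, take $s=\epsilon/(3(1+5\Gamma))$, $\tau=\epsilon/3$, $c=\sqrt2-1$ and $H=D/s^2$, and let $g_i$ be the subgradients of $f_i$. Jump at every iteration, drawing the state from the probability vector $\nu$ proportional to $(|w_i|+2\Gamma q_i)_i$.

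Define $a^*$, $\Psi_t$ and $z$ as in the proof of Theorem~\ref{thm:upper}, and put $z_i'=U(f_i(a_t)+z_i)-U(f_i(a_t))$. Then $\ell(a^*)\ge\ell(a_t)+z'$ and $|z_i'|\le|z_i|$. Lemma~\ref{lem:key}, the inequality $|x|\le e^{x^2/4}$ and \eqref{wbound} give
\[
v_t-F^*\le\sum_i|w_i||z_i|+2\Gamma sM_{q,s}(z)\le(1+5\Gamma)s\,M_{\nu,s}(z)=\frac\epsilon3M_{\nu,s}(z).
\]
As long as $v_t>F^*+2\epsilon/3$, we thus have $M_{\nu,s}(z)>2$. By \eqref{prox} and \eqref{gauss}, $\E[\Psi_{t+1}\mid\mathcal F_t]\ge\sqrt2\,\Psi_t$. Lemma~\ref{lem:hit} shows that, with probability at least $1-\delta$, some run reaches $v_t\le F^*+2\epsilon/3$. Then $F(\hat a)\le F^*+\epsilon$. The number of iterations is $O((1+H)e^H\log(2/\delta))$, and $1+H\le9e^{H/9}$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
There is nothing to prove if $\gamma(h)=0$. Fix $0<\alpha<\beta<1$ with $\gamma_0\triangleq\gamma_{\alpha,\beta}>0$. It suffices to prove Theorems~\ref{thm:lower} and~\ref{thm:simplex} with $\gamma_0$ in place of $\gamma(h)$. Let $\Lambda$ be a Lipschitz constant of $\tilde h$. For an integrable random variable $W$, define
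\[
T(W)\triangleq\int_\R\big(\tilde h(\PP(W>z))-\tilde h(1)\mathbf 1_{\{z<0\}}\big)\dd z.
\]
On a finite probability space this is the evaluation \eqref{rho} with $\tilde h$ in place of $h$.

\begin{lemma}\label{lem:clt}
Let $W$ be a sum of finitely many independent centered random variables, each bounded in absolute value by $\xi$. Then $|T(W)+\gamma_0\sqrt{\mathrm{Var}\,W}|\le\Lambda\xi$.
\end{lemma}

\begin{proof}
Write $W=\sum_jW_j$ and $\varsigma^2=\mathrm{Var}\,W$. We may assume $\varsigma>0$. The mean central limit theorem \citep{Goldstein} states that
\[
\int_\R|\PP(W>z)-\PP(\varsigma Z>z)|\dd z\le\varsigma^{-2}\sum_j\E|W_j|^3.
\]
The right-hand side is at most $\xi$, so $|T(W)-T(\varsigma Z)|\le\Lambda\xi$. Since $\int_\R(\PP(Z>z)-\mathbf 1_{\{z<0\}})\dd z=0$, we have $T(\varsigma Z)=-\varsigma\gamma_0$.
\end{proof}

The next lemma builds a model in which the worst-case distribution spends its whole divergence budget on one large loss. To first order, it does not react to a small additional bet.

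\begin{lemma}\label{lem:embed}
Under Assumption~\ref{as:lower}, there are $b\in(\beta,1)$ and $b_0\in(0,b]$ with the following property. Let $W$ be a random variable on a finite space whose points $\omega$ have positive probability. Let $|W|\le K$ and $0<\sigma\le1/K$. Consider the model
\[
\begin{array}{l|cccc}
\text{state}&\mathrm{I}&\omega&\mathrm{II}&\mathrm{III}\\\hline
\text{nominal probability}&\frac{b_0}{b}\alpha&\frac{b_0}{b}(\beta-\alpha)\PP(\omega)&\frac{b_0}{b}(b-\beta)&1-b_0\\
\text{loss}&1+\sigma K&1+\sigma W(\omega)&1-\sigma K&0
\end{array}
\]
Let $V_\sigma(W)$ be its robust evaluation, and put $C_\sigma\triangleq h(b)+\sigma K(h(\alpha)+h(\beta)-h(b))$. Then:
\begin{enumerate}
\item[(i)] $V_\sigma(W)\ge C_\sigma+\sigma T(W)$, with equality in the nominal problem.
\item[(ii)] For fixed $K$, the value $V_\sigma(W)$ depends on $W$ only through its law. For each fixed law, $V_\sigma(W)=C_\sigma+\sigma T(W)+o(\sigma)$ as $\sigma\downarrow0$.
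\end{enumerate}
\end{lemma}

\begin{proof}
Let $q^*$ give the probabilities $\alpha$, $(\beta-\alpha)\PP(\omega)$, $b-\beta$ and $1-b$ to the four columns. Under $q^*$ the evaluation is $C_\sigma+\sigma T(W)$. In the nominal problem, take any $b=b_0\in(\beta,1)$. Then $p=q^*$ and both claims follow.

Otherwise, put $\chi(x,x_0)=x_0\phi(x/x_0)+(1-x_0)\phi((1-x)/(1-x_0))$. As $x_0\downarrow0$, $\chi(b,x_0)$ tends to $b\phi'(\infty)+\phi(1-b)$. Choose $b\in(\beta,1)$ so close to $1$ that this limit exceeds $r$. Since $\chi(b,b)=0$, there is $b_0\in(0,b)$ with $\chi(b,b_0)=r$. The divergence of $q^*$ is then $r$, which proves (i).

Merging states with equal values of $W$ does not increase the divergence, by Jensen's inequality. Splitting them in proportion to $p$ preserves it. Neither operation changes the evaluation. Hence $V_\sigma(W)$ depends only on the law of $W$, and we may work on a fixed finite space.

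Let $E$ be the set of all states except III. By Jensen's inequality, the divergence of any $q$ is at least $\chi(q(E),b_0)$. The function $\chi(\cdot,b_0)$ is convex, vanishes at $b_0$ and equals $r>0$ at $b$. Hence $q(E)\le b$ for all $q\in\D$. If $q\in\D$ has $q(E)=b$, then Jensen's inequality is an equality. Strict convexity of $\phi$ then forces $q_i/p_i$ to be constant on $E$, so $q=q^*$.

The ranking of the states does not depend on $\sigma$. The evaluation under $q$ is therefore $h(q(E))+\sigma R(q)$, where $R$ is continuous and does not depend on $\sigma$. Let $q_\sigma$ maximize it over the compact set $\D$. Comparison with $q^*$ shows that $h(q_\sigma(E))\to h(b)$ as $\sigma\downarrow0$. Since $h$ is strictly increasing, every limit point $q$ of $q_\sigma$ has $q(E)=b$. Thus $q_\sigma\to q^*$, and
\[
V_\sigma(W)\le h(b)+\sigma R(q_\sigma)=h(b)+\sigma R(q^*)+o(\sigma).
\]
Together with (i), this proves (ii).
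\end{proof}

\begin{lemma}\label{lem:hide}
Consider a reference instance and a finite family of instances indexed by a random $v$, all with the same $p$ and $\A$. Suppose that for each $v$ some points of $\A$ are called \emph{blind}, and that:
\begin{enumerate}
\item[(i)] at a blind point, the oracle of instance $v$ answers as the reference oracle does;
\item[(ii)] no blind point is $\epsilon$-optimal for instance $v$;
\item[(iii)] each fixed $a\in\A$ fails to be blind with probability at most $\varrho$.
\end{enumerate}
If a method makes at most $N$ calls and succeeds with probability at least $2/3$ on every instance, then $N+1\ge2/(3\varrho)$.
\end{lemma}

\begin{proof}
Fix the random seed of the method and run it on the reference instance. Its queries and its output are at most $N+1$ points that do not depend on $v$. With probability at least $1-(N+1)\varrho$, all are blind. In that event the run on instance $v$ is identical and fails. Averaging over the seed gives $(N+1)\varrho\ge2/3$.
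\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Fix $0<\kappa<\gamma_0/6$ and an integer $k$ with $\Lambda/\sqrt k\le\kappa$. Let $d$ be the largest multiple of $k$ with $d\le(\gamma_0/2-3\kappa)^2/\epsilon^2$. Put $\sigma=d^{-1/2}$ and $\A=[-\sigma,\sigma]^d$, which lies in the unit ball.

\emph{The bet.} Split the coordinates into $k$ blocks of equal size. Let $X$ be the random vector that has, independently in each block, one uniformly placed entry $\pm k^{-1/2}$ with a uniform sign, and zeros elsewhere. Then $\|X\|_2=1$. For $a\in\A$, the variable $W_a=\ip{X}{a}/\sigma$ is a sum of $k$ independent centered terms bounded by $k^{-1/2}$. Its variance is $\|a\|_2^2$, and $|W_a|\le K\triangleq\sqrt k$. Lemma~\ref{lem:clt} gives
\begin{equation}\label{Tapprox}
\big|T(W_a)+\gamma_0\|a\|_2\big|\le\kappa.
\end{equation}
For small $\epsilon$ we have $\sigma\le1/K$. Take the model of Lemma~\ref{lem:embed} with $W=W_a$. Its losses are affine in $a$, with gradients of norm at most $1$.

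\emph{The fee.} Let $v$ be a uniformly random vertex of $\A$, so that $\|v\|_2=1$. Define
\[
\varphi_v(a)\triangleq\max\{\ip{x}{a}\mid\|x\|_2\le1,\ \ip{x}{v}\le1/2\}.
\]
This function is convex, any maximizer $x$ is a subgradient, and $\varphi_v(v)=1/2$. Instance $v$ adds $\sigma\gamma_0\varphi_v(a)$ to the loss in every state. The reference instance adds $\sigma\gamma_0\|a\|_2$. Call $a$ blind if $\ip{a}{v}\le\|a\|_2/2$. At a blind point, $\varphi_v(a)=\|a\|_2$, and we let both oracles use the subgradient $a/\|a\|_2$, or $0$ if $a=0$. By Hoeffding's inequality, a fixed point fails to be blind with probability at most $e^{-d/8}$.

\emph{The gap.} The objective of instance $v$ is $F_v(a)=V_\sigma(W_a)+\sigma\gamma_0\varphi_v(a)$. By Lemma~\ref{lem:embed}(i) and \eqref{Tapprox}, every blind point has $F_v(a)\ge C_\sigma-\sigma\kappa$. The variable $W_v$ is a normalized sum of $k$ independent signs, so its law depends on neither $d$ nor $v$. By Lemma~\ref{lem:embed}(ii) and \eqref{Tapprox},
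\[
F_v(v)\le C_\sigma-\sigma\big(\gamma_0/2-\kappa-o(1)\big)\qquad\text{as }\epsilon\downarrow0.
\]
Divide all losses by $1+\sigma\gamma_0$, so that Assumption~\ref{as:loss} holds. For small $\epsilon$, every blind point is then suboptimal by more than $\sigma(\gamma_0/2-3\kappa)\ge\epsilon$.

Lemma~\ref{lem:hide} gives $N(\epsilon)+1\ge\frac23e^{d/8}$. Hence $\liminf_{\epsilon\downarrow0}\epsilon^2\log N(\epsilon)\ge(\gamma_0/2-3\kappa)^2/8$. Let $\kappa\downarrow0$.
\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{rem:tv}}]
Let $\alpha>r/2$ and $b\in(\beta,1)$. In Lemma~\ref{lem:embed}, replace the nominal probabilities by $\alpha-r/2$, $(\beta-\alpha)\PP(\omega)$, $b-\beta$ and $1-b+r/2$. A vector in the ball raises the probability of any event by at most $r/2$. The vector $q^*$ lies in the ball and raises every $Q_j$ with $j<m$ by exactly $r/2$. By \eqref{abel} it is a worst-case vector, so $V_\sigma(W)=C_\sigma+\sigma T(W)$. The proof of Theorem~\ref{thm:lower} applies unchanged.
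\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:simplex}}]
Fix $\kappa\in(0,1)$. Put $k=\lfloor(1-\kappa)\gamma_0^2/(64\epsilon^2)\rfloor$, $\sigma=k^{-1/2}$ and $n=\lfloor d/k\rfloor$. Form $k$ blocks of $n$ coordinates, and fix any remaining coordinates at zero. Let $\A$ consist of the non-negative vectors whose entries sum to $1/k$ in each block.

Let $X$ be uniform on $\{-1,1\}^d$ and let $W_a=\ip{X}{a}/\sigma$. Then $|W_a|\le K\triangleq1/\sigma$. Moreover, $W_a$ is a sum of independent centered terms bounded by $\sigma$, and its standard deviation is $\|a\|_2/\sigma$. Take the nominal model of Lemma~\ref{lem:embed}. By Lemma~\ref{lem:clt},
\begin{equation}\label{Vapprox}
\big|V_\sigma(W_a)-C_\sigma+\gamma_0\|a\|_2\big|\le\Lambda\sigma^2.
\end{equation}

Let $v$ be a uniformly random vertex of $\A$, so that $\|v\|_2=\sigma$. Instance $v$ adds $\gamma_0\varphi_v(a)$ to all losses, where now
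\[
\varphi_v(a)\triangleq\max\Big\{\ip{x}{a}+\frac\sigma2\big(1-\|x\|_2^2\big)\ \Big|\ \|x\|_\infty\le\sigma,\ \ip{x}{v}\le\frac\sigma2\Big\}.
\]
This function is convex, and any maximizer is a subgradient of sup-norm at most $\sigma$. The reference instance omits the constraint that involves $v$. Its maximizer is $x=a/\sigma$, with value $\|a\|_2^2/(2\sigma)+\sigma/2\ge\|a\|_2$.

Call $a$ blind if $\ip{a}{v}\le\sigma^2/2$. At a blind point the two oracles agree, and \eqref{Vapprox} gives $F_v(a)\ge C_\sigma-\Lambda\sigma^2$. If $\ip{x}{v}=\sigma\xi$ with $\xi\le1/2$, then $\|x\|_2\ge|\xi|$. Hence $\varphi_v(v)\le\sigma\max_{\xi\le1/2}(\xi+1/2-\xi^2/2)=7\sigma/8$, and
\[
F_v(v)\le C_\sigma-\gamma_0\sigma/8+\Lambda\sigma^2.
\]
Divide all losses by $1+\gamma_0\sigma$. Every blind point is then suboptimal by at least $(\gamma_0\sigma/8-2\Lambda\sigma^2)/(1+\gamma_0\sigma)$. This exceeds $\epsilon$ for small $\epsilon$, whatever the value of $d$.

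For fixed $a$, we have $\ip{a}{v}=k^{-2}\sum_{j=1}^kY_j$, where $Y_j$ is $k$ times the entry of $a$ selected by $v$ in block $j$. The $Y_j$ are independent, lie in $[0,1]$ and have mean $1/n$. By convexity, $\E\,n^{Y_j}\le1+(n-1)/n\le2$. Markov's inequality shows that $a$ fails to be blind with probability
\[
\PP\Big(\sum_jY_j>k/2\Big)\le2^kn^{-k/2}.
\]
Lemma~\ref{lem:hide} gives $\liminf_{d\to\infty}\log N_d(\epsilon)/\log d\ge k/2$. Multiply by $\epsilon^2$, let $\epsilon\downarrow0$, and then let $\kappa\downarrow0$.
\end{proof}

\end{document}
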